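\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\X}{\mathtt{X}}
\newcommand{\wX}{\overline{\mathtt{X}}}
\newcommand{\U}{\mathbin{\mathtt{U}}}
\newcommand{\R}{\mathbin{\mathtt{R}}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\Y}{\mathtt{Y}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\LTL}[2]{\mathrm{LTL}^{\downarrow}_{#1}(#2)}
\newcommand{\A}{\mathcal{A}}
\newcommand{\inc}{\mathtt{inc}\,}
\newcommand{\dec}{\mathtt{dec}\,}
\newcommand{\ifz}{\mathtt{ifz}\,}
\newcommand{\Move}{\mathit{Move}}
\newcommand{\Round}{\mathit{Round}}
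\newcommand{\Count}{\mathit{Count}}
\newcommand{\Ack}{\mathit{Ack}}
\newcommand{\spc}{\mathrm{sp}}

\title{Short Proofs for LTL with the Freeze Quantifier\\
and Automata with One Register}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demri and Lazi\'c proved that satisfiability for future-time LTL with the
freeze quantifier and $1$ register, and nonemptiness for one-way alternating
automata with $1$ register, are decidable but not primitive recursive over
finite data words, and $\Pi^0_1$-complete over infinite data words. Here data
are compared only for equality, and the automata have weak or B\"uchi
acceptance. We give short proofs of these results. Both upper bounds come from
one lemma, which deletes a factor of a word after comparing what is true of its
data on two suffixes. Both lower bounds come from one counter program, which
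cannot count down to zero without simulating a Minsky machine correctly. No
results on lossy machines, well-structured systems or determinacy of games are
needed. We also recover the complexity of satisfiability when `sometime in the
past' or a second register is added to the logic.
\end{abstract}

\noindent\textbf{Categories and Subject Descriptors:}
F.4.1 [Mathematical Logic]: Temporal logic;
F.1.1 [Models of Computation]: Automata

\noindent\textbf{Keywords:} Data words, decidability, computational complexity

\section{Introduction}

\subsubsection*{Context}

Each position of a data word carries, besides a letter, a value from an
infinite domain on which equality is the only test. Such values can be
remembered by giving registers to finite automata \cite{KF94}, or by adding to
linear temporal logic the freeze quantifier, which loads a register with the
current value.

Demri and Lazi\'c \cite{DL09} determined what happens with $1$ register and no
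access to the past. Their main result is that satisfiability for the logic, and
nonemptiness for alternating automata, are decidable over finite data words and
in $\Pi^0_1$ over infinite ones (their Theorem~4.4). They also showed that the
problems are, respectively, not primitive recursive and $\Pi^0_1$-hard (their
Theorem~5.2). For the upper bounds, they abstract sets of automaton states by
counter valuations, implement the abstract successor relation by a counter
automaton with incrementing errors, and show that the errors are harmless. The
bounds in both directions are then transferred from the theory of faulty
machines \cite{Mayr03,Sch02,OW06}.

Decidability over finite words has since been proved more directly. Figueira
\cite{Fig12} orders the configurations of the automaton, which are sets of
threads, so that they form a well-structured transition system. Genkin,
Kaminski and Peterfreund \cite{GKP14} gave another self-contained proof, and
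there is a textbook account in \cite{Boj19}. Danieli \cite{Dan26} recently
obtained a pumping lemma for such automata. As far as we know, these
decidability proofs all follow the threads of a run forwards, and rest on a
simulation property between configurations. For infinite words, we know of no
proof other than the original.

The standard proofs that reachability for faulty counter machines is not
primitive recursive \cite{Urq99,Sch02,Sch10} have three phases. They compute an
Ackermann function, use its value as the budget for a simulation, and compute
the inverse function to confirm that no error has occurred.

\subsubsection*{Contribution}

We reprove all four bounds, with three simplifications.

First, we work with truth instead of runs. The \emph{type} of a datum on a
finite word says which subformulae hold, or from which locations the automaton
accepts, when that datum is in the register. Types are computed
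deterministically from right to left, and a prefix consults the rest of the word
only through the types of its own data and of the empty register. That yields a
deletion lemma, and hence a computable bound on the length of a shortest model.
There are no configurations, successor computations or simulations. Since types
are preserved exactly, monotonicity plays no part, and the argument applies
directly to formulae with negation. As in the earlier proofs, the combinatorial
core is Dickson's Lemma.

Second, the same lemma handles infinite words. We write deadlines for visiting
accepting locations into the input. The lemma brings consecutive deadlines
within a computable distance, and K\"onig's Lemma does the rest.

Third, one countdown program gives both lower bounds. In particular, the
inverse Ackermann computation disappears.

Several ingredients are borrowed. Alternating automata are known to be
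deterministic when read backwards \cite{CKS81}, and cutting between positions
with equal sets of true subformulae is classical for LTL \cite{SC85}. The
deadlines are the breakpoints of Miyano and Hayashi \cite{MH84}, placed in the
input much as in \cite{KPV09}; a similar passage to the limit is used for safety
automata in \cite{Laz11}. The encoding of counters by data is from \cite{DL09}.
The countdown is the device of Ouaknine and Worrell \cite{OW06} for
$\Pi^0_1$-hardness, which \cite{DL09} adapted to counters. We have not seen it
used in place of the inverse computation.

For completeness, we derive the remaining entries of the table of satisfiability
problems in \cite{DL09}. We do not reprove that paper's translation to counter
automata, which our proofs bypass, nor its results on two-variable logic and on
other classes of automata.

\subsubsection*{Organisation}

Section~\ref{s:prelim} has the definitions. The upper bounds are in
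Section~\ref{s:upper} and the lower bounds in Section~\ref{s:lower}; the two can
be read independently. Section~\ref{s:concl} collects the results.

\section{Preliminaries}
\label{s:prelim}

\subsection{Data Words}

A \emph{data word} over a finite alphabet $\Sigma$ is a finite or infinite
sequence $\sigma = \tuple{a_0,d_0}\tuple{a_1,d_1}\cdots$ with $a_i \in \Sigma$
and $d_i \in \N \setminus \{0\}$. The value $0$ stands for an empty register.
The empty word $\varepsilon$ will occur as a suffix, but it never counts as a
model or as accepted.

A \emph{renaming} is a permutation of $\N$ that fixes $0$. Renaming the data of
a word affects neither satisfaction nor acceptance. Every finite word can be
renamed to a \emph{normal} one, in which $d_i \leq i+1$ for all $i$, and there
are finitely many normal words of each length.

\subsection{LTL over Data Words}

The formulae of $\LTL{1}{\X,\mathtt{U}}$ are given by
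\[
\phi ::= a \mid \top \mid \neg\phi \mid \phi\wedge\phi \mid \X\phi \mid
\phi\U\phi \mid \dn\phi \mid \up \qquad (a \in \Sigma).
\]
They are evaluated at a position $i$ with a register value $d \in \N$. Apart
from the Boolean clauses, we have:
\[
\begin{array}{lcl}
\sigma,i \models_d a & \text{iff} & a_i = a,\\
\sigma,i \models_d \up & \text{iff} & d_i = d,\\
\sigma,i \models_d \dn\phi & \text{iff} & \sigma,i \models_{d_i} \phi,\\
\sigma,i \models_d \X\phi & \text{iff} &
  i+1 < |\sigma| \text{ and } \sigma,i+1 \models_d \phi,\\
\sigma,i \models_d \phi\U\psi & \text{iff} &
  \text{for some } j \geq i,\ \sigma,j \models_d \psi \text{ and }
  \sigma,k \models_d \phi \text{ for all } i \leq k < j.
\end{array}
\]
In a \emph{sentence}, every $\up$ is in the scope of a $\dn$. A \emph{model} of
a sentence $\phi$ is a word $\sigma$ with $\sigma,0 \models_0 \phi$.

We abbreviate $\F\phi = \top\U\phi$ and $\G\phi = \neg\F\neg\phi$. The logic
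$\LTL{n}{\mathcal{O}}$ has the temporal operators in $\mathcal{O}$, and
operators $\dn_r$ and $\up_r$ for each of $n$ registers. The formula
$\F^{-1}\phi$ holds at $i$ iff $\phi$ holds at some $j \leq i$.

\subsection{Register Automata}

A \emph{one-way alternating automaton with $1$ register} (1ARA$_1$) has a finite
set $Q$ of locations, an initial location $q_I$, a set $F \subseteq Q$, and a
transition $\delta(q)$ for each $q \in Q$. Its acceptance game on $\sigma$ has
states $\tuple{i,q,d}$, which consist of a position, a location and a register
value. The game starts at $\tuple{0,q_I,0}$ and proceeds as follows.
\begin{center}
\begin{tabular}{r|l}
$\delta(q)$ & effect at $\tuple{i,q,d}$\\ \hline
$\beta \mathbin{?} q' : q''$ &
  go to location $q'$ if $\beta$ holds, and to $q''$ otherwise\\
$\dn q'$ & go to $\tuple{i,q',d_i}$\\
$q' \vee q''$,\ \ $q' \wedge q''$ &
  player 1 (resp., 2) chooses location $q'$ or $q''$\\
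$\top$,\ \ $\bot$ & player 1 wins (resp., loses)\\
$\X q'$,\ \ $\wX q'$ & \emph{move} to $\tuple{i+1,q',d}$;
  if $i$ is last, player 1 loses (resp., wins)
\end{tabular}
\end{center}
A test $\beta$ is a letter, $\up$, or $\mathtt{end}$, which holds at the last
position only. Every cycle of transitions must contain a move. Player 1 wins an
infinite play iff it visits $F$ infinitely often. The automaton \emph{accepts}
$\sigma$ iff player 1 has a winning strategy. We identify a strategy with the
finitely branching tree of the finite plays that follow it.

The automata in \cite{DL09} are the \emph{weak} ones: their locations have ranks
in $\N$ that no transition increases, and $F$ consists of the locations of even
rank. We prove the upper bounds without that restriction, and the lower bounds
with it. An automaton is \emph{universal} (1URA$_1$) iff it does not use $\vee$.

\subsection{Counter Programs}

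A \emph{program} is a regular set of finite sequences, or of infinite sequences,
of instructions $\inc c$, $\dec c$ and $\ifz c$, where $c$ ranges over finitely
many counters. It is given by a nondeterministic finite or B\"uchi automaton,
which we describe by a regular expression.

A \emph{run} executes one of those sequences in full, with all counters
initially zero unless we say otherwise. The instruction $\ifz c$ can be executed
only if $c = 0$. The instruction $\dec c$ can always be executed: if $c = 0$, it
leaves $c$ unchanged and is called a \emph{fault}. A run without faults is
\emph{exact}.

A \emph{Minsky machine} $M$ is a finite graph with an initial vertex and with
edges labelled by instructions. Its \emph{computations} are the exact executions
of paths from the initial vertex. Let $\spc(M) \in \N \cup \{\infty\}$ be the
supremum of the sum of the counters over all computations.

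Let $A_0(n) = n+1$ and $A_k(n) = A_{k-1}^{n+1}(1)$, where the exponent denotes
iteration. These are the Ackermann--P\'eter functions. Each is increasing, and
$A_k(n) > n$.

Besides K\"onig's Lemma, we use the following classical facts.
\begin{itemize}
\item[(F1)] Every infinite sequence $u_0, u_1, \ldots$ in $\N^m$ has $i < j$
with $u_i \leq u_j$ componentwise (Dickson's Lemma \cite{Dic13}).
\item[(F2)] A primitive recursive set is decidable by a deterministic Minsky
machine whose counter sum on input $n$ stays below $A_k(n)$, for some fixed $k$
\cite{MR67,Pet35}.
\item[(F3)] Halting of deterministic Minsky machines with $2$ counters is
$\Sigma^0_1$-hard \cite{Min67}. For programs of infinite sequences with $2$
counters, existence of an exact run is $\Sigma^1_1$-hard \cite[Lemma~8]{AH94}.
\end{itemize}

\section{Upper Complexity Bounds}
\label{s:upper}

We begin with the usual translation from formulae to automata \cite{Var96,DL09},
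so that the two can be treated together.

\begin{lemma}
\label{l:translation}
From a sentence of $\LTL{1}{\X,\mathtt{U}}$, one can compute a 1ARA$_1$ that
accepts exactly its finite and infinite models.
\end{lemma}

\begin{proof}
Push negations to the atoms, using the duals $\bot$, $\vee$, $\wX$,
$\mathtt{R}$ of $\top$, $\wedge$, $\X$, $\mathtt{U}$; the operator $\dn$ is
self-dual. The locations are $\top$, $\bot$, the subformulae, and the proper
subformulae of the right-hand sides of the unfoldings
\[
\psi\U\chi \equiv \chi \vee (\psi \wedge \X(\psi\U\chi)), \qquad
\psi\R\chi \equiv \chi \wedge (\psi \vee \wX(\psi\R\chi)).
\]
A literal is a test that leads to $\top$ or $\bot$. Any other location has the
transition named by its outermost operator, after unfolding if that is
$\mathtt{U}$ or $\mathtt{R}$. Let $F$ consist of the $\mathtt{R}$ formulae.

By induction on subformulae $\phi$, player 1 wins from $\tuple{i,\phi,d}$ iff
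$\sigma,i \models_d \phi$. For $\psi\U\chi$, the play goes round a loop, once
per position. Player 1 may leave it for $\chi$, and failing that, player 2 may
leave it for $\psi$. Player 1 loses if nobody leaves. Hence player 1 wins iff
$\chi$ holds at some $j \geq i$ and $\psi$ holds throughout $[i,j)$. The case of
$\mathtt{R}$ is dual, and the others are immediate.
\end{proof}

The next definition isolates the only consequence of having $1$ register that we
need.

\begin{definition}
A \emph{typing} assigns to each finite data word $\sigma$ and each $d \in \N$ a
\emph{type} $\tau(\sigma,d)$ from a finite set, so that $\tau(\varepsilon,d)$
does not depend on $d$, and
\begin{equation}
\tau(\tuple{a,e}\sigma,\,d) \text{ is determined by } a,\
\text{whether } d = e,\ \tau(\sigma,d) \text{ and } \tau(\sigma,e).
\tag{$*$}
\end{equation}
By induction on length, $\tau(\pi\sigma,\pi d) = \tau(\sigma,d)$ for every
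renaming $\pi$.
\end{definition}

\begin{example}
\label{e:logic}
Fix a sentence of $\LTL{1}{\X,\mathtt{U}}$. Give $\varepsilon$ a type of its
own, and otherwise let $\tau(\sigma,d)$ be the set of subformulae $\psi$ such
that $\sigma,0 \models_d \psi$. Then $(*)$ holds by induction on subformulae:
$\X$ and the unfolding of $\mathtt{U}$ consult $\tau(\sigma,d)$, and $\dn$
replaces $d$ by $e$.
\end{example}

\begin{lemma}[Deletion]
\label{l:deletion}
There is a computable function $g$ with the following property. Let $\tau$ be a
typing with at most $t$ types, $p \in \N$, and $\sigma$ a finite data word with
$|\sigma| \geq g(t,p)$. Then, for some $p \leq i < j \leq g(t,p)$, deleting
positions $i,\ldots,j-1$ and renaming the data after them gives a word $\sigma'$
with $\tau(\sigma',0) = \tau(\sigma,0)$.
\end{lemma}

\begin{proof}
Consider the sequences $u_p,\ldots,u_n$ in $\N^{2t}$ such that the entries of
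each $u_i$ sum to at most $i+1$, and there are no $i < j$ with $u_i \leq u_j$.
They form a finitely branching tree, which has no infinite branch by (F1), and
so is finite. Let $g(t,p)$ be the least $n \geq p$ for which there is no such
sequence. It can be found by exhaustive search.

For $i \leq |\sigma|$, let $\sigma_i$ be the suffix from position $i$, and let
$D_i = \{0,d_0,\ldots,d_{i-1}\}$. Colour each $d \in D_i$ by its type
$\tau(\sigma_i,d)$ and by whether $d = 0$. Let $u_i \in \N^{2t}$ count the
elements of $D_i$ of each colour. Since $|D_i| \leq i+1$, we have
$u_i \leq u_j$ for some $p \leq i < j \leq g(t,p)$. So there is a
colour-preserving injection from $D_i$ to $D_j$. It fixes $0$, and hence extends
to a renaming $\pi$. Now
\[
\tau(\pi^{-1}\sigma_j,\,d) = \tau(\sigma_j,\,\pi d) = \tau(\sigma_i,\,d)
\qquad \text{for all } d \in D_i.
\]
Prepend $\tuple{a_{i-1},d_{i-1}},\ldots,\tuple{a_0,d_0}$, one at a time, to both
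$\pi^{-1}\sigma_j$ and $\sigma_i$. Each prepended datum is in $D_i$, so by $(*)$
the two words continue to give the same type to every $d \in D_i$. In the end
they are $\sigma'$ and $\sigma$, and we take $d = 0$.
\end{proof}

\begin{theorem}
\label{t:finite}
Over finite data words, satisfiability for $\LTL{1}{\X,\mathtt{U}}$ and
nonemptiness for 1ARA$_1$ are decidable.
\end{theorem}

\begin{proof}
Given an automaton, give $\varepsilon$ a type of its own, and otherwise let
$\tau(\sigma,d)$ be the set of locations $q$ such that player 1 wins from
$\tuple{0,q,d}$ on $\sigma$. Until its first move, a play on $\tuple{a,e}\sigma$
is governed by $a$, by whether $d = e$, and by whether $\sigma$ is empty, which
$\tau(\sigma,e)$ reveals. After the move, the register holds $d$ or $e$, so
whether player 1 can win is recorded in $\tau(\sigma,d)$ or $\tau(\sigma,e)$.
Thus $\tau$ is a typing with at most $t = 2^{|Q|}+1$ types.

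Acceptance of $\sigma$ depends only on $\tau(\sigma,0)$. By
Lemma~\ref{l:deletion}, a shortest accepted word has length less than $g(t,0)$,
so it suffices to try all normal words up to that length. For a sentence, argue
in the same way from Example~\ref{e:logic}, or use Lemma~\ref{l:translation}.
\end{proof}

\begin{theorem}
\label{t:infinite}
Over infinite data words, satisfiability for $\LTL{1}{\X,\mathtt{U}}$ and
nonemptiness for 1ARA$_1$ are in $\Pi^0_1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:translation}, it suffices to consider an automaton $\A$. Extend
its alphabet so that positions can be \emph{marked}. A \emph{block} consists of
zero or more unmarked positions followed by a marked one.

The \emph{block game} on a finite marked word is the acceptance game of $\A$
with the following changes. The test $\mathtt{end}$ is always false. A play
carries a flag, initially down, which is raised at every location in $F$. On a
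move from a marked position, player 1 loses if the flag is down, and otherwise
the flag is lowered. Subject to that rule, a move from the last position wins
for player 1. Call a word \emph{$k$-safe} iff it consists of $k$ blocks and
player 1 wins its block game.

Let $\tau(\sigma,d)$ be the set of pairs of a location and a flag value from
which player 1 wins the block game on $\sigma$ with $d$ in the register, and let
$\tau(\varepsilon,d)$ be the set of all pairs. As in the previous proof, $\tau$
is a typing, now with at most $t = 4^{|Q|}$ types. Put $b_0 = 0$ and
$b_{l+1} = \max_{p \leq b_l} g(t,p)$.

\medskip\noindent
(I) \emph{In a shortest $k$-safe word, the first $l$ blocks have total length at
most $b_l$, for each $l \leq k$.}

\smallskip
If a block starts at position $p$, then its mark is at a position less than
$g(t,p)$. Otherwise, Lemma~\ref{l:deletion} would delete only unmarked
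positions, and produce a shorter $k$-safe word. The claim follows by induction
on $l$.

\medskip\noindent
(II) \emph{$\A$ accepts some infinite word iff there is a $k$-safe word for
every $k \geq 1$.}

\smallskip
Suppose $S$ is a winning strategy on an infinite word. We divide the word into
blocks from left to right. If the next block is to start at $p$, consider the
plays in $S$ that do not visit $F$ at any position $\geq p$. They form a subtree
with no infinite branch, so there are finitely many of them. End the block at a
position $\geq p$ that none of them reaches. Every play in $S$ then visits $F$
in each block that it leaves, so $S$ shows that the first $k$ blocks are
$k$-safe.

Conversely, for each $k$ choose a shortest $k$-safe word, in normal form, and a
winning strategy in its block game. For $k > n$, restrict the word and the
strategy to the first $n$ positions. For each $n$ there are finitely many such
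restrictions, since the words are normal and a play spends at most $|Q|$ steps
at a position. By K\"onig's Lemma, there are an infinite marked word and a
strategy on it whose restriction to the first $n$ positions is of that kind for
every $n$. By (I), the word has infinitely many marks. No finite play by the
strategy is lost, and an infinite play leaves every block, so it visits $F$
infinitely often. Hence $\A$ accepts the word with its marks erased.

\medskip
By (I) and (II), $\A$ is nonempty iff for every $k \geq 1$, some normal word of
length at most $b_k$ is $k$-safe. The condition on $k$ is decidable, uniformly
in $\A$.
\end{proof}

\section{Lower Complexity Bounds}
\label{s:lower}

Data can express that every increment is undone before the next zero test. That
is enough to simulate a program up to faults.

\begin{lemma}
\label{l:encoding}
Let $P$ be a program that does not contain the empty sequence. One can compute
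in polynomial time a sentence of $\LTL{1}{\X,\F}$ and a weak 1URA$_1$, each of
which has a nonempty language if $P$ has an exact run, and only if $P$ has a
run. The languages are of finite or infinite data words according to the kind
of $P$.
\end{lemma}

\begin{proof}
The letters are the transitions of the automaton that defines $P$. An
instruction stands for the disjunction of the transitions that it labels.
Consider these conditions on a data word, for all counters $c$:
\begin{itemize}
\item[(1)] the letters form an accepting path;
\item[(2)] no two occurrences of $\inc c$ have the same datum;
\item[(3)] between any $\inc c$ and any later $\ifz c$, there is a $\dec c$ with
the datum of that $\inc c$.
\end{itemize}
They imply that the instructions can be executed. Indeed, suppose the first
failure is an $\ifz c$ at position $j$, and let $i < j$ be the last position at
which $c$ was zero before the instruction was executed. Then $[i,j)$ contains no
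fault on $c$, so it has more occurrences of $\inc c$ than of $\dec c$. But (2)
and (3) give an injection from the former to the latter.

Conversely, given an exact run, regard each counter as a set of tokens, and give
each token a datum of its own. Label each increment and decrement by the token
that it creates or removes, and each zero test arbitrarily. The result satisfies
(1)--(3).

The sentence says (1), which is routine using $\X$ and $\F$, and for each $c$,
\[
\G\Big(\inc c \Rightarrow \dn\big(
\neg\X\F(\inc c \wedge \up) \;\wedge\;
(\F\,\ifz c \Rightarrow \F(\dec c \wedge \up)) \;\wedge\;
\neg\F(\ifz c \wedge \F(\dec c \wedge \up))\big)\Big).
\]
This implies (2) and (3), and it is true of the token labellings.

The automaton checks (1)--(3). A main thread, of rank $2$, follows the path. At
each $\inc c$, it stores the datum and forks two threads of rank $0$, which scan
the later positions. One rejects at an $\inc c$ with that datum. The other
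accepts at a $\dec c$ with that datum, and rejects if it meets $\ifz c$ first.
Both accept if nothing happens. Over infinite words, the main thread also forks
at every position a thread of rank $1$, which waits for an accepting state of
the path.
\end{proof}

It remains to obtain a correct simulation in spite of faults. Let $M$ be a
Minsky machine with counters $c_1,\ldots,c_m$, and let $x$ and $z$ be new
counters. Let $\widehat{M}$ consist of the instruction sequences along finite
paths of $M$ from its initial vertex, with each $\inc c_i$ replaced by
$\dec x \cdot \inc c_i$, and each $\dec c_i$ by $\dec c_i \cdot \inc x$. Thus
$x$ serves as a budget. Define
\begin{align*}
\Move(y,y') &= (\dec y \cdot \inc y')^* \cdot \ifz y,\\
\Round &= \widehat{M} \cdot \ifz x \cdot \Move(c_1,x) \cdots \Move(c_m,x)
          \cdot \dec x \cdot \inc z,\\
\Count &= \Round^* \cdot \ifz x.
\end{align*}

\begin{lemma}[Countdown]
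\label{l:countdown}
Start $\Count$ with $x = n$ and $c_1 = \cdots = c_m = 0$.
\begin{itemize}
\item[(a)] If it has a run, then $\spc(M) \geq n$. Every run adds at least $n$
to $z$, and ends with $x = c_1 = \cdots = c_m = 0$.
\item[(b)] If $\spc(M) \geq n$, it has an exact run that adds exactly $n$ to
$z$.
\end{itemize}
\end{lemma}

\begin{proof}
Every round begins and ends with $c_1 = \cdots = c_m = 0$. Until its last
$\dec x$, each decrement is paired with an increment, so $x + c_1 + \cdots + c_m$
changes only by gaining $1$ at each fault. Hence a round with $f$ faults changes
$x$ by $f-1$.

A run takes $x$ from $n$ to $0$, so it has at least $n$ rounds. If $n > 0$, the
first round that ends with $x < n$ must go from $n$ to $n-1$, and so has no
faults. Its $\widehat{M}$ part therefore follows a computation of $M$, and the
test $\ifz x$ shows that the computation reaches counter sum $n$. That proves
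(a).

For (b), let $1 \leq n' \leq n$. A computation of $M$, stopped when its counter
sum first equals $n'$, gives an exact round from $x = n'$ to $x = n'-1$.
\end{proof}

\begin{theorem}
\label{t:lower}
Satisfiability for $\LTL{1}{\X,\F}$ and nonemptiness for weak 1URA$_1$ are not
primitive recursive over finite data words, and are $\Pi^0_1$-hard over infinite
data words.
\end{theorem}

\begin{proof}
For infinite words, take the program
\[
\big(\Move(z,x) \cdot \inc x \cdot \Count\big)^\omega.
\]
By Lemma~\ref{l:countdown}(a) and induction, its $j$th iteration enters $\Count$
with $x \geq j$. So it has a run only if $\spc(M) = \infty$, and by (b) it then
has an exact run. Whether $\spc(M) = \infty$ is $\Pi^0_1$-hard by (F3): give a
deterministic machine an extra counter that counts its steps. Now apply
Lemma~\ref{l:encoding}.

For finite words, take new counters $y_1, y_2, \ldots$, and let
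$\Ack_0 = \inc x$ and
\[
\Ack_k = \Move(x,y_k) \cdot \inc y_k \cdot \inc x \cdot
(\dec y_k \cdot \Ack_{k-1})^* \cdot \ifz y_k.
\]
From $x = n$ and $y_1 = \cdots = y_k = 0$, the loop is entered with $x = 1$ and
is iterated at least $n+1$ times, exactly so in an exact run. By induction on
$k$, every run of $\Ack_k$ ends with $x \geq A_k(n)$ and
$y_1 = \cdots = y_k = 0$, and some exact run ends with $x = A_k(n)$. By
Lemma~\ref{l:countdown}, the program
\[
(\inc x)^n \cdot \Ack_k \cdot \Count
\]
has an exact run if $\spc(M) \geq A_k(n)$, and has no run otherwise. Its size is
polynomial in $|M|$, $k$ and $n$. By Lemma~\ref{l:encoding}, it suffices to show
that the condition $\spc(M) \geq A_k(n)$ is not primitive recursive.

That is the usual diagonal argument. Let $M_n$ be $M$ preceded by $n$ increments
of its input counter. Let $K$ be the set of codes $n$ of pairs $\tuple{M,k}$
such that $\spc(M_n) \geq A_k(n)$. If the condition were primitive recursive, so
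would $K$ be. By (F2), there would be $M$ and $k$ such that $M_n$ halts with
$\spc(M_n) < A_k(n)$ when $n \in K$, and increments a counter forever when
$n \notin K$. The code of $\tuple{M,k}$ would then be in $K$ iff it is not.
\end{proof}

Finally, either extension of the logic can exclude faults altogether. The
encoding with $2$ registers is a variant of those in \cite{LP05,DL09}.

\begin{theorem}
\label{t:extensions}
Satisfiability for $\LTL{1}{\X,\F,\F^{-1}}$ and for $\LTL{2}{\X,\F}$ is
$\Sigma^0_1$-hard over finite data words and $\Sigma^1_1$-hard over infinite
data words. Satisfiability for $\LTL{n}{\X,\mathtt{U},\F^{-1}}$ is in
$\Sigma^0_1$ and $\Sigma^1_1$, respectively, for every $n$.
\end{theorem}

\begin{proof}
The memberships hold because satisfaction is decidable in a given finite word,
and arithmetical in a given infinite word. For hardness, by (F3) it suffices to
express that a program with counters $c \in \{0,1\}$ has an exact run.

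With $\F^{-1}$, conjoin to the sentence of Lemma~\ref{l:encoding}, for each $c$,
\[
\G\big(\dec c \Rightarrow
\dn(\F^{-1}(\inc c \wedge \up) \wedge \neg\X\F(\dec c \wedge \up))\big).
\]
The token labellings satisfy this. It maps the decrements of $c$ injectively to
earlier increments, so there can be no fault.

With $2$ registers, write each transition $\theta$ as two letters
$\tuple{\theta,0}\tuple{\theta,1}$, and call the positions with letters
$\tuple{\theta,c}$ \emph{track $c$}. Let $\inc c$, $\dec c$ and $\ifz c$ now
hold only on track $c$, and let $\mathtt{keep}\,c$ hold on that track where
neither $\inc c$ nor $\dec c$ does. Put $\Y\phi = \neg\X\X\neg\phi$. Require
that the letters form an accepting path in this format, and for each $c$:
\[
\begin{array}{ll}
\X^c\,\dn_1\G\big((\ifz c \Rightarrow \up_1) \wedge
  (\dec c \Rightarrow \neg\up_1)\big), &
\G(\mathtt{keep}\,c \Rightarrow \dn_1\Y\up_1),\\[1ex]
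\G\big(\inc c \Rightarrow
  \dn_1\Y\dn_2\G(\dec c \wedge \up_2 \Rightarrow \Y\up_1)\big), &
\G\,\dn_1\G(\inc c \Rightarrow \Y\neg\up_1).
\end{array}
\]
The data on track $c$ then walk in a growing tree, whose root is the first datum
on the track. An increment leads to a new datum, which we declare a child of the
current one. A decrement is forbidden at the root, and leads to the parent.
Other instructions keep the datum, and zero tests occur only at the root. So the
depth is the value of $c$ in an exact run. Conversely, labelling an exact run by
such walks, with a globally new datum after each increment, gives a model.
\end{proof}

\section{Conclusion}
\label{s:concl}

Theorems \ref{t:finite}, \ref{t:infinite}, \ref{t:lower} and \ref{t:extensions}
give the classification of satisfiability problems due to \cite{DL09}, shown
below. Here `PR' abbreviates `primitive recursive', and each class is meant as a
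completeness result. Nonemptiness for 1ARA$_1$ and 1URA$_1$, with weak or
B\"uchi acceptance, has the complexity listed for $\X,\mathtt{U}$ and $1$
register.

\begin{center}
\begin{tabular}{r|c|c|c|c|}
& \multicolumn{2}{c|}{finite data words}
& \multicolumn{2}{c|}{infinite data words}\\
registers & $1$ & $2$ & $1$ & $2$\\ \hline
$\X,\F$ or $\X,\mathtt{U}$ & decidable, not PR & $\Sigma^0_1$
  & $\Pi^0_1$ & $\Sigma^1_1$\\ \hline
$\X,\F,\F^{-1}$ & $\Sigma^0_1$ & $\Sigma^0_1$
  & $\Sigma^1_1$ & $\Sigma^1_1$\\ \hline
\end{tabular}
\end{center}

Property $(*)$ shows where the argument for the upper bounds stops. With a
second register, types would belong to pairs of data, and counting them would no
longer produce a renaming. With past-time operators, types would not be
determined by the suffix.

\end{document}
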